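# When is Pearson's correlation the only interval-scale evaluation metric? Tight bounds on summary size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amigó and Mizzaro define evaluation metrics by an invariance axiom and a monotonicity axiom, and argue that on the interval scale type these explain the use of Pearson's correlation. We determine how far that explanation can be taken. Contrary to their Theorem 12, Pearson's correlation violates the monotonicity axiom, and so does every continuous metric. Once the axiom is restricted to positively correlated outputs, Pearson's correlation satisfies it and is unique among cheap metrics. Consider metrics that satisfy the restricted axiom, ignore the units and origins of output and gold, and depend continuously on their joint distribution. Every such metric needs at least five real numbers to summarize large batches of documents continuously. If seven numbers suffice, it orders positively correlated outputs exactly as Pearson's correlation does. With eight numbers we construct a metric that can prefer a correlation near 0 to a correlation near 1. More generally, with $m$ numbers the scores of positively correlated outputs depend, given the gold distribution, only on moments of degree at most $2\lfloor m/4\rfloor$. This bound is attained for every $m\ge5$.

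**Keywords** Evaluation · Measurement theory · Correlation · Lower bounds · Summaries

## 1 Introduction

When a system predicts numerical values whose unit is irrelevant, as in semantic textual similarity, it is usually scored by its Pearson correlation with the gold. The choice has been criticized (Reimers et al. 2016), and one would like to know whether any principle forces it.

Amigó and Mizzaro (2020) offer such a principle. They define when one output is *equivalence-closer* to the gold than another, and require a metric to reward this relation. Their Theorem 12 states that Pearson's correlation does so on the interval scale type, and they conclude that their framework accounts for its popularity. However, membership in a class of metrics does not explain why one member should be preferred. That would take a uniqueness theorem.

This paper has three aims. First, we find where the axiom can reasonably be imposed. Pearson's correlation satisfies it on positively correlated outputs. If it is imposed down to any negative correlation threshold, however close to zero, every metric is discontinuous and must retain at least $n-1$ numbers for $n$ documents, for all large $n$.

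Second, we prove uniqueness under a bound on the cost of a metric. The cost is the number of real values that must be kept about a batch of documents so that the score can be computed when further documents arrive. These values may be any continuous functions of the batch. We call a metric *admissible* if it is invariant under changes of unit and origin, is a continuous function of the joint distribution of output and gold, and is monotonic on positively correlated outputs. Pearson's correlation is admissible and costs five numbers. Any admissible metric that orders such outputs differently costs at least eight.

Third, we show that the bounds are exact by constructing metrics that attain them. Table 1 collects the results.

**Table 1** Admissible metrics, restricted to positively correlated outputs

| Numbers available | What is possible | Where |
|---|---|---|
| At most 4 | No metric | Theorem 4 |
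| 5, 6 or 7 | Only Pearson's ordering | Theorem 2, Corollary 2 |
| 8 | A correlation near 0 can beat one near 1 | Theorem 5 |
| $m\ge5$ | Moments up to degree $2\lfloor m/4\rfloor$, and no higher | Theorems 4 and 5 |

Section 2 reviews earlier work. Sections 3 and 4 define closeness, metrics and summaries. Sections 5 to 7 address the three aims in turn, and Sect. 8 discusses consequences and limits. Appendix A recalls standard facts, and all proofs are in Appendix B.

## 2 Related work

### 2.1 Axiomatics of evaluation metrics

Formal constraints have been studied for clustering (Amigó et al. 2009) and for classification (Sebastiani 2015; Gösgens et al. 2021). Amigó and Mizzaro (2020) place such constraints in one framework, which Amigó et al. (2020) apply to ordinal classification. For ranking, Moffat and Mackenzie (2023) ask how much freedom monotonicity leaves to a metric. We ask this question for the interval scale type, where we know of no result beyond the membership statement of Amigó and Mizzaro.

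### 2.2 Summaries of bounded size

That a small summary forces a rigid form is a classical theme in the theory of sufficient statistics (Koopman 1936). Abelson (1980) studies lower bounds on the number of real values that must be communicated. The closest work in spirit is by Pasteczka (2019), who characterizes quasi-arithmetic and Bajraktarević means by the number of continuous sums needed to compute them.

Our reduction to moments (Theorem 3) combines three existing ideas:

- Summaries can be made linear by factoring out the changes that they ignore, as in data stream theory (Ganguly 2008; Li et al. 2014).
- The Borsuk–Ulam theorem bounds the dimension of continuous encodings (DeVore et al. 1989).
- Finite-dimensional translation-invariant function spaces are very restricted (Anselone and Korevaar 1964). Rowland et al. (2019) use this to single out moments in reinforcement learning.

We also probe a metric with a point of small weight, as Hampel (1974) does for estimators. These tools lead to moments but do not say which moments a monotonic metric can use. That is the subject of our main results, Theorems 4 and 5.

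## 3 Closeness on the interval scale type

### 3.1 Outputs, golds and closeness

Each document $d$ has a system value $\sigma(d)$ and a gold value $\alpha(d)$, and so corresponds to a point $(s,a)\in\mathbb R^2$. A *batch* is a finite list of documents. A *collection* is a batch on which neither the output $\sigma$ nor the gold $\alpha$ is constant. We write $E$ for the average over documents and $\rho(\sigma,\alpha)$ for Pearson's correlation. A *fit* of $\sigma$ is an assignment $p\sigma+q$ with $p>0$.

The following is Definition 4 of Amigó and Mizzaro (2020) for the interval scale type.

**Definition 1** (*Closeness*) Given $\alpha$, we write $\sigma\sqsubseteq\sigma'$ if for every fit $y$ of $\sigma'$ there is a fit $x$ of $\sigma$ such that

$$|x(d)-\alpha(d)|\le|y(d)-\alpha(d)|\quad\text{for all }d.$$

We write $\sigma\sqsubset\sigma'$ if $\sigma\sqsubseteq\sigma'$ holds and $\sigma'\sqsubseteq\sigma$ does not.

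Thus the better output appears on the left.

### 3.2 Two kinds of improvement

The first lemma says that an output which reverses the order of the gold is very easy to improve on.

**Lemma 1** (Reversed outputs) *Let $\alpha$ have distinct values and let $\sigma'$ be a non-increasing function of $\alpha$. If all documents tied in $\sigma'$ are tied in $\sigma$, then $\sigma\sqsubseteq\sigma'$. If, in addition, there are documents $d,d'$ with*

$$\alpha(d)<\alpha(d'),\qquad \sigma(d)\le\sigma(d'),\qquad \sigma'(d)>\sigma'(d'),$$

*then $\sigma\sqsubset\sigma'$.*

The second says that the system value of a document with a sufficiently extreme gold value can be moved in the direction of that extreme.

**Lemma 2** (Extreme documents) *Let $S\subset\mathbb R^2$ be finite, with distinct first coordinates. There are $H,L>0$ with the following property. Take documents at points of $S$, together with any number of documents at $(s',a)$, and move the latter to $(s,a)$. If*

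$$|a|>H+L(|s|+H)\quad\text{and}\quad a(s-s')>0, \tag{1}$$

*then the new output $\sigma$ and the old output $\sigma'$ satisfy $\sigma\sqsubseteq\sigma'$.*

### 3.3 An example

Let

$$\alpha=(0,1,10),\qquad \sigma=(9,10,0),\qquad \sigma'=(10,1,0).$$

Lemma 1, applied with the first two documents, gives $\sigma\sqsubset\sigma'$. Yet

$$\rho(\sigma,\alpha)=-\tfrac{179}{182}<-\tfrac{59}{91}=\rho(\sigma',\alpha).$$

Pearson's correlation therefore penalizes a strict improvement, and Theorem 12 of Amigó and Mizzaro (2020) is false as stated. Its proof selects a best least-squares fit with positive slope, which does not exist when the correlation is negative.

## 4 Metrics: properties and summaries

### 4.1 Three properties

A *metric* $\mathcal M$ is a real function on collections of all sizes.

**Property 1** (INV, invariance) *$\mathcal M(p\sigma+q,\,p'\alpha+q')=\mathcal M(\sigma,\alpha)$ whenever $p,p'>0$.*

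This is the conjunction of the two invariance properties, EOI and VOI, that Amigó and Mizzaro state for the interval scale type.

**Property 2** (EOM$_{>r}$, monotonicity above $r$) *If $\sigma\sqsubset\sigma'$ and both outputs have correlation greater than $r$ with $\alpha$, then $\mathcal M(\sigma,\alpha)>\mathcal M(\sigma',\alpha)$.*

Their axiom EOM has no condition on correlations, so it implies EOM$_{>r}$ for every $r$.

Let $\delta_z$ be the unit mass at $z$, and let $\mu_B$ be the empirical distribution of the points of a batch $B$. Let $\mathcal P$ be the set of finitely supported probability distributions on $\mathbb R^2$ under which neither coordinate is constant.

**Property 3** (REG, regularity) *The score of a collection $B$ is $\mathcal M(\mu_B)$ for a function $\mathcal M$ on $\mathcal P$. For each $l$, the value $\mathcal M(\sum_{i=1}^l w_i\delta_{z_i})$ is jointly continuous in the weights $w_i\ge0$ and the points $z_i$, wherever it is defined.*

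In particular, the score is unchanged when documents are reordered or all duplicated, and a fixed document of vanishing weight has vanishing influence.

**Definition 2** (*Admissible metric*) A metric is admissible if it satisfies INV, REG and EOM$_{>0}$.

### 4.2 Summary size and degree

**Definition 3** (*Summary*) A summary of size $m$ for batches of $n$ documents is a continuous map $T_n:(\mathbb R^2)^n\to\mathbb R^m$ such that

$$T_n(B)=T_n(B')\ \Longrightarrow\ \mathcal M(BC)=\mathcal M(B'C)$$

for every batch $C$ for which the concatenations $BC$ and $B'C$ are collections. The *summary size* of $\mathcal M$ is the least $m$ for which such a map exists for every $n$. It is infinite if there is no such $m$.

The maps $T_n$ need not be sums, and they may be unrelated for different $n$. Any one-pass algorithm with $m$ continuously updated real registers, and a free document counter, provides such maps. Continuity prevents many numbers from being packed into the digits of one.

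**Definition 4** (*Degree*) The degree of an admissible metric is the least $k$ with the following property. Two distributions in $\mathcal P$ receive the same score whenever they have positive correlation, the same gold marginal, and the same moments $E\sigma^i\alpha^j$ for all $i+j\le k$.

## 5 Where monotonicity can hold

The example of Sect. 3.3 cannot be repaired by choosing a better continuous formula. The next theorem assumes neither INV nor REG.

**Theorem 1** (Monotonicity below zero) *Let $\varepsilon>0$, $n\ge5$ and $n>1+1/\varepsilon$. If a metric satisfies EOM$_{>-\varepsilon}$, then:*

*(a) for some gold on $n$ documents, it is a discontinuous function of the output;*

*(b) every summary for batches of $n$ documents has size at least $n-1$.*

Above zero both obstacles disappear.

**Theorem 2** (Pearson above zero) *If $\sigma\sqsubseteq\sigma'$ and $\rho(\sigma',\alpha)>0$, then either $\sigma$ is a fit of $\sigma'$ or $\rho(\sigma,\alpha)>\rho(\sigma',\alpha)$. Pearson's correlation is admissible and has summary size at most five.*

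The least-squares argument for the weak inequality is essentially that of Amigó and Mizzaro. We add the analysis of equality, which strict monotonicity requires.

**Corollary 1** (Non-strict closeness) *Let $\mathcal M$ be admissible, $\sigma\sqsubseteq\sigma'$ and $\rho(\sigma',\alpha)>0$. Then $\mathcal M(\sigma,\alpha)\ge\mathcal M(\sigma',\alpha)$, strictly if the two correlations differ.*

## 6 Lower bounds

Call $\Lambda\subset\{0,1,2,\dots\}^2$ a *lower set* if $(i,j)\in\Lambda$ implies $(i',j')\in\Lambda$ for all $0\le i'\le i$ and $0\le j'\le j$. The first step replaces an arbitrary summary by moments, at no extra cost.

**Theorem 3** (Summaries and moments) *Let $\mathcal M$ satisfy INV and REG and have finite summary size $m$. There is a lower set $\Lambda$ with $|\Lambda|\le m+1$ such that $\mathcal M$ is determined on $\mathcal P$ by the moments $E\sigma^i\alpha^j$, $(i,j)\in\Lambda$.*

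Monotonicity then restricts the moments that can matter. By Lemma 2, moving a rare and extreme document is an improvement, and its effect falls mainly on the moments of highest degree. Unless one of those moments has two odd exponents, such improvements can push the ones that involve the output in every direction. The metric must then ignore them. A moment with two odd exponents is expensive, because the whole rectangle below it lies in $\Lambda$.

**Theorem 4** (Size and degree) *An admissible metric with finite summary size $m$ has $m\ge5$ and degree at most $2\lfloor m/4\rfloor$.*

**Corollary 2** (Uniqueness of Pearson's ordering) *Let $\mathcal M$ be admissible, with summary size at most seven. For every gold $\alpha$ and all outputs $\sigma,\sigma'$ positively correlated with it,*

$$\mathcal M(\sigma,\alpha)>\mathcal M(\sigma',\alpha)\iff\rho(\sigma,\alpha)>\rho(\sigma',\alpha).$$

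## 7 Other metrics and scale types

### 7.1 Metrics that attain the bounds

Let $k\ge4$ be even. Write $\tilde\sigma$ and $\tilde\alpha$ for the output and gold standardized to mean 0 and variance 1. Put

$$\beta=-E\tilde\alpha^{k-1},\qquad g(v)=v^{k-1}+\beta v^2+(1+\beta^2)v,\qquad \kappa=E[\tilde\sigma\,g(\tilde\alpha)].$$

With $\kappa^-=\max(-\kappa,0)$, define

$$\mathcal M_k=\frac{\rho\,|\rho|}{|\rho|+\kappa^-},\qquad\text{and }\mathcal M_k=0\text{ if }\rho=0. \tag{2}$$

The statistic $\kappa$ emphasizes documents with extreme gold values. The metric equals Pearson's correlation unless the output goes against those documents strongly enough to make $\kappa$ negative.

**Theorem 5** (Tightness) *For every even $k\ge4$, the metric $\mathcal M_k$ is admissible, has degree $k$, and has summary size $2k$. Moreover, for every $\varepsilon>0$ there are $\alpha,\sigma,\sigma'$ with*

$$\rho(\sigma,\alpha)>1-\varepsilon,\qquad 0<\rho(\sigma',\alpha)<\varepsilon,\qquad \mathcal M_4(\sigma,\alpha)<\mathcal M_4(\sigma',\alpha).$$

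Thus seven cannot be replaced by eight in Corollary 2. With $m$ numbers available, the degree bound of Theorem 4 is attained by $\rho$ for $5\le m\le7$, and by $\mathcal M_{2\lfloor m/4\rfloor}$ for $m\ge8$.

### 7.2 The ratio scale type

On the ratio scale type, closeness is defined as in Definition 1 with fits $p\sigma$, $p>0$. Amigó and Mizzaro associate it with the cosine, which is computed from three sums. Here a cheaper competitor exists: the variance of log-ratios, familiar from compositional data analysis (Aitchison 1986).

**Proposition 1** (No analogue for the cosine) *On positive assignments, $-\operatorname{Var}\log(\sigma/\alpha)$ is invariant under rescaling either argument, strictly rewards strict ratio closeness, and is computed from two sums. It does not order outputs as the cosine does.*

## 8 Conclusions and future work

### 8.1 Summary

Without a restriction on correlations, the interval monotonicity axiom excludes every continuous metric. Restricted to positive correlations, and combined with invariance and regularity, it makes Pearson's ordering the only one obtainable from at most seven numbers. Both the threshold zero and the number seven are exact.

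### 8.2 Practical consequences

The axiom does not justify ranking negatively correlated systems by Pearson's correlation. A designer who wants a different ordering of positively correlated systems must either give up part of admissibility or keep at least eight statistics. In particular, no admissible metric built from moments of degree at most three can change the ordering, since the proof of Theorem 4 applies to it with $D=2$.

### 8.3 Limits of this study and future developments

Regularity and invariance in the gold go beyond the definition of an equivalence-oriented metric given by Amigó and Mizzaro. Our summaries are exact and continuous, and their size includes information about the gold. We prove nothing about approximate evaluation, or about a model in which the whole gold is available for free. The metrics $\mathcal M_k$ establish tightness and have not been tested empirically. Classifying the ratio metrics with small summaries remains open.

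## Appendix A: Standard facts

**A1** (Borsuk–Ulam; see Matoušek 2003) Every continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ takes equal values at some pair of antipodal points.

**A2** Let $f$ be continuous on an open interval. Suppose that for each $t$ we have $f(t+\eta)\ge f(t)$ for all sufficiently small $\eta>0$. Then $f$ is non-decreasing. If equality always holds, $f$ is constant.

**A3** Let $u$ be an interior point of a convex set $K\subset\mathbb R^m$. Then $(1-\lambda)v+\lambda u$ is interior for $v\in K$ and $0<\lambda\le1$, and $u$ is interior to the convex hull of finitely many points of $K$. A point interior to a finite convex hull remains so under small perturbations of the generating points. It is a convex combination of them with all weights positive.

**A4** The affine function $y$ of $\sigma$ that minimizes $E(\alpha-y)^2$ has a slope with the sign of $\rho(\sigma,\alpha)$. Its residual $e=\alpha-y$ is orthogonal to every affine function of $\sigma$, and $Ee^2=(1-\rho^2)\operatorname{Var}\alpha$.

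## Appendix B: Proofs

**Proof of Lemma 1** Let $y$ be a fit of $\sigma'$, and let $J_d$ be the closed interval between $\alpha(d)$ and $y(d)$. Since $y$ is non-increasing in $\alpha$, these intervals intersect pairwise. They therefore share a point $t$.

The documents with $y(d)=t$ are tied in $\sigma'$, so they have a common $\sigma$-value $s_0$. If there are none, choose $s_0$ arbitrarily. Every other document satisfies $|t-\alpha(d)|<|y(d)-\alpha(d)|$. Hence, for small $p>0$, the fit $x=t+p(\sigma-s_0)$ has no larger error than $y$ on any document.

For strictness, suppose that $\sigma'\sqsubseteq\sigma$. Using a small slope, choose a fit $y$ of $\sigma$ with $\alpha(d)\le y(d)\le y(d')=\alpha(d')$. A fit $x$ of $\sigma'$ with no larger errors satisfies

$$x(d)\le y(d)\le\alpha(d')=x(d').$$

This contradicts $\sigma'(d)>\sigma'(d')$. □

**Proof of Lemma 2** Choose $H$ with $S\subset[-H,H]^2$. Choose a piecewise linear function $b:\mathbb R\to[-H,H]$ whose graph contains $S$, and let $L>0$ be a Lipschitz constant for it. Negating all system and gold values preserves closeness, so assume $a>0$ and $s'<s$.

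Let $\ell$ be an affine function with slope $p>0$, applied to the old output. If $\ell(s)\le a$, then $\ell(s')<\ell(s)\le a$, and the same function works for the new output.

Otherwise $\ell(s)>a>b(s)$, so $\ell(t)=b(t)$ for some $t<s$. Let $\tilde\ell$ be the line through $(t,b(t))$ and $(s,a)$. Its slope satisfies $0<\tilde p<p$, and it makes no error on the moved documents. For $(s_i,a_i)\in S$,

$$\ell(s_i)-a_i=(p-\tilde p)(s_i-t)+(\tilde\ell(s_i)-a_i).$$

It suffices to show that the two terms on the right do not have opposite signs.

If $\tilde p\ge L$, this holds because $\tilde\ell-b$ is non-decreasing and vanishes at $t$. If $\tilde p<L$, then (1) gives

$$\tilde\ell(s_i)\ge a-L(|s|+H)>H\ge\max(a_i,\tilde\ell(t)).$$

Thus $\tilde\ell(s_i)>a_i$ and $s_i>t$, so both terms are positive. □

**Proof of Theorem 1** Consider

$$\alpha=(1,2,\dots,n-1,R),\qquad \sigma_u=(R,u_2,\dots,u_n),\qquad u_i\in[0,1].$$

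As $R\to\infty$, the correlation tends to $-1/(n-1)$, uniformly in $u$. If one document in $[0,1]\times[0,n]$ is appended, it tends uniformly to $-1/n$. Fix $R>n$ so that all these correlations exceed $-\varepsilon$.

(a) Let $u$ be non-increasing with exactly the ties $u_2=u_3$ and $u_4=u_5$. Let $u'$ be non-increasing with exactly the tie $u'_2=u'_3$. For every strictly decreasing $u''$, Lemma 1 gives $\sigma_u\sqsubset\sigma_{u'}\sqsubset\sigma_{u''}$. Hence

$$\mathcal M(\sigma_u,\alpha)>\mathcal M(\sigma_{u'},\alpha)>\mathcal M(\sigma_{u''},\alpha).$$

Letting $u''\to u$ shows that $\mathcal M$ is discontinuous at $\sigma_u$.

(b) Let $u\ne u'$ be strictly decreasing vectors in $(0,1)^{n-1}$, say with $u_i<u'_i$. Put $u_1=R$ and choose $t$ with $u_i<t<\min(u'_i,u_{i-1})$. Append the document $(t,\,i-\tfrac12)$ to both batches.

The extension of $\sigma_u$ is strictly decreasing in the gold. The extension of $\sigma_{u'}$ orders the new document and document $i$ correctly. By Lemma 1 the latter is strictly closer, so the two scores differ.

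Any summary is therefore injective, as a function of $u$, on an open subset of $\mathbb R^{n-1}$. Applying A1 to a small sphere in this set shows that its size is at least $n-1$. □

**Proof of Theorem 2** Write $\rho$ and $\rho'$ for the two correlations. Let $y$ be the least-squares fit of $\sigma'$, which has positive slope by A4. Let $x$ be a fit of $\sigma$ with no larger errors. Put $e=\alpha-y$ and $\tilde e=\alpha-x$. Then

$$(1-\rho^2)\operatorname{Var}\alpha\le E\tilde e^2\le Ee^2=(1-\rho'^2)\operatorname{Var}\alpha<\operatorname{Var}\alpha.$$

Since $E\tilde e^2\ge\operatorname{Var}\alpha-2\operatorname{Cov}(x,\alpha)$, we have $\rho>0$. Hence $\rho\ge\rho'$.

Suppose that $\rho=\rho'$. Then $x$ is the least-squares fit of $\sigma$, and $|\tilde e|=|e|$. On $A=\{d:e(d)\ne0\}$ write $\tilde e=\tau e$ with $\tau(d)=\pm1$, and let $A^-=\{d\in A:\tau(d)=-1\}$. If $A^-$ is empty, then $x=y$ and we are done. Assume that it is not.

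Let $h$ be either the constant 1 or $y$. For $\eta>0$, apply closeness to the fit $y+\eta h$. This gives an affine function $w$ of $x$ with

$$|\tilde e-w|\le|e-\eta h|.$$

Squaring, averaging and using A4 gives $Ew^2\le\eta^2Eh^2$. For small $\eta$, the expressions inside the absolute values therefore have the signs of $\tilde e$ and $e$ on $A$. Multiplying by $|e|$ yields $\tilde ew\ge\eta eh$ on every document. Both sides have mean zero, so they are equal. Thus $\tau h=w/\eta$ on $A$. In other words, both $\tau$ and $\tau y$ agree on $A$ with affine functions of $x$.

There are two cases.

- If $A^-=A$, then $x-y=2e$, and $e$ is orthogonal to both $x$ and $y$. Hence $e=0$, a contradiction.
- Otherwise $\tau$ is a non-constant affine function of $x$ on $A$, so $x$ is constant on $A^-$. Then so is $y$, and $e=(x-y)/2$ is a nonzero constant there. This contradicts $0=E(e-\tilde e)=2E[e\,\mathbf 1_{A^-}]$.

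This proves the first assertion. It implies EOM$_{>0}$, because a fit of $\sigma'$ is not strictly closer than $\sigma'$. INV and REG are immediate. The sums of $\sigma,\alpha,\sigma^2,\sigma\alpha,\alpha^2$ form a summary. □

**Proof of Corollary 1** If $\sigma$ is a fit of $\sigma'$, the correlations are equal, and so are the scores by INV. Otherwise Theorem 2 gives $\rho(\sigma,\alpha)>\rho(\sigma',\alpha)>0$. The same theorem then excludes $\sigma'\sqsubseteq\sigma$, so EOM$_{>0}$ applies. □

**Proof of Theorem 3** Let $\mathcal E$ be the vector space of finitely supported signed measures on $\mathbb R^2$ with total mass zero. Define

$$N=\{\nu\in\mathcal E:\ \mathcal M(\mu+t\nu)=\mathcal M(\mu)\text{ whenever }t\in\mathbb R\text{ and }\mu,\mu+t\nu\in\mathcal P\}.$$

For a finite set $S$ on which neither coordinate is constant, let $\Delta(S)\subset\mathcal P$ be the set of distributions with support exactly $S$.

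*Part A: $N$ is a subspace and is closed under suitable limits.* We use the following criterion.

> (∗) Suppose that, for all finite $S$ containing some fixed finite set and all $\mu\in\Delta(S)$, we have $\mathcal M(\mu+t\nu)=\mathcal M(\mu)$ for all sufficiently small $t>0$. Then $\nu\in N$.

Indeed, by A2, $\mathcal M$ is constant along every line of direction $\nu$ inside $\Delta(S)$. Given $\mu,\mu+t\nu\in\mathcal P$, enlarge $S$ to contain their supports. Mix each with weight $\lambda>0$ of the uniform distribution on $S$. The two mixtures lie on one such line, and letting $\lambda\to0$ proves (∗).

Clearly $N$ is closed under scalar multiplication. By (∗) it is closed under addition.

Now let $\nu_k=\sum_{i=1}^l c_{k,i}\delta_{z_{k,i}}\in N$, where $l$ is fixed and all coefficients and points converge. We claim that the limit $\nu$ is in $N$. Split the coefficients into positive and negative parts, so that $\nu_k=\nu_k^+-\nu_k^-$, with termwise limits $\nu^+$ and $\nu^-$.

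Let $S$ contain the limit points, let $\mu\in\Delta(S)$, and take $t>0$ so small that $\mu-t\nu^-$ is positive on $S$. The measures

$$\mu-t\nu^-+t\nu_k^-\qquad\text{and}\qquad\mu-t\nu^-+t\nu_k^+$$

have equal mass. After normalization they lie in $\mathcal P$ and differ by a multiple of $\nu_k$, so they have equal scores. By REG, $\mathcal M(\mu)=\mathcal M(\mu+t\nu)$, and (∗) proves the claim.

*Part B: if $T_n(B)=T_n(B')$, then $\mu_{B'}-\mu_B\in N$.* Let $S$ contain the points of both batches. First take $\mu\in\Delta(S)$ with rational weights, and a rational $t$ with $0<t<\min_{z\in S}\mu(\{z\})$.

Realize $\mu$ by a collection of $n'$ documents such that $tn'/n$ is an integer. It contains $tn'/n$ disjoint copies of $B$, with documents left over at every point of $S$. Replace these copies by $B'$ one at a time. By Definition 3, and since order is irrelevant, no replacement changes the score. Therefore

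$$\mathcal M(\mu+t(\mu_{B'}-\mu_B))=\mathcal M(\mu).$$

REG removes the rationality assumptions, and (∗) applies.

*Part C: $\dim(\mathcal E/N)\le m$.* Take any $\nu_0,\dots,\nu_m\in\mathcal E$, and let $S=\{z_1,\dots,z_l\}$ contain their supports. Let $\pi$ be uniform on $S$. After rescaling the $\nu_i$, we have

$$\mu_\theta=\pi+\sum_i\theta_i\nu_i\in\Delta(S)$$

for all unit vectors $\theta\in\mathbb R^{m+1}$.

We approximate $\mu_\theta$ by batches that depend continuously on $\theta$. Put $W_j=\mu_\theta(\{z_1,\dots,z_j\})$, with $W_0=0$, and $c(t)=\min(1,\max(0,t))$. For $1\le r\le n$, place the $r$-th document of $B_n(\theta)$ at

$$z_1+\sum_{j=1}^{l-1}c(r-nW_j)(z_{j+1}-z_j).$$

This point is $z_j$ whenever $nW_{j-1}+1\le r\le nW_j$. These ranges contain $n\mu_\theta(\{z_j\})+O(1)$ indices each. At most $l-1$ documents fall outside them, and these stay in a fixed bounded set.

By A1 there is $\theta_n$ with $T_n(B_n(\theta_n))=T_n(B_n(-\theta_n))$. By Part B,

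$$\mu_{B_n(\theta_n)}-\mu_{B_n(-\theta_n)}\in N.$$

Along a subsequence, these differences converge in the sense of Part A to $2\sum_i\theta_i\nu_i$, for some unit vector $\theta$. This limit lies in $N$. Hence any $m+1$ elements of $\mathcal E$ are dependent modulo $N$.

*Part D: the score is determined by continuous averages.* Let $V$ be the space of all functions $f:\mathbb R^2\to\mathbb R$ with $\int f\,d\nu=0$ for every $\nu\in N$. Every linear functional on $\mathcal E$ is integration against a function, unique up to a constant. So $\dim V\le m+1$, and $N$ is the annihilator of $V$. The averages of functions in $V$ therefore determine $\mathcal M$.

To see that these functions are continuous, choose a complement $Q$ of $N$ in $\mathcal E$ and a norm on it. Let $z_k\to z$ and write

$$\delta_{z_k}-\delta_z=\nu_k+q_k,\qquad \nu_k\in N,\quad q_k\in Q.$$

Suppose that $q_k\not\to0$. Since $Q$ is finite-dimensional, there is a subsequence along which $1/\|q_k\|$ converges and $q_k/\|q_k\|\to q\in Q\setminus\{0\}$. Then $\nu_k/\|q_k\|\to-q$ in the sense of Part A. This gives $q\in N$, a contradiction. Hence $f(z_k)-f(z)=\int f\,dq_k\to0$ for all $f\in V$.

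*Part E: the averages are moments.* By INV and REG, $N$ is invariant under all maps $(s,a)\mapsto(ps+q,\,p'a+q')$ with $p,p'>0$. So is $V$.

Being finite-dimensional, $V$ is closed under pointwise limits. Convolution with a smooth compactly supported function therefore maps $V$ into itself. For an approximate identity these linear maps tend to the identity on $V$, so one of them is onto. Thus all functions in $V$ are smooth. Taking limits of difference quotients shows that $V$ is closed under $\partial_s$ and $\partial_a$.

The substitution $s\mapsto2s$ makes $\partial_s$ similar to $2\partial_s$ on $V$. Its finite spectrum is thus invariant under doubling, so $\partial_s$ is nilpotent. The same holds for $\partial_a$, and $V$ consists of polynomials.

Varying $p$ and $p'$ in $f(ps,p'a)$ shows that each monomial occurring in $f\in V$ belongs to $V$. So $V$ is spanned by monomials. Their exponents form a lower set because $V$ is closed under differentiation. □

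**Proof of Theorem 4** Let $\Lambda$ be as in Theorem 3.

*Part A: $m\ge5$.* Take eight documents: three at each of $(1,1)$ and $(-1,-1)$, and one at each of $(1,-1)$ and $(-1,1)$. Here $\rho(\sigma,\alpha)=\tfrac12$ and $\alpha\sqsubseteq\sigma$. By Corollary 1,

$$\mathcal M(\alpha,\alpha)>\mathcal M(\sigma,\alpha). \tag{3}$$

Note that $E[\sigma\mid\alpha]=\alpha/2$ and $E[\alpha\mid\sigma]=\sigma/2$. Since $\Lambda$ is a lower set, $(\sigma,\alpha)$ has the same $\Lambda$-moments as:

- $(\alpha,\alpha)$, if $(1,1)\notin\Lambda$;
- $(\alpha/2,\alpha)$, if $(2,0)\notin\Lambda$;
- $(\sigma,\sigma/2)$, if $(0,2)\notin\Lambda$.

By INV and REG all three have score $\mathcal M(\alpha,\alpha)$, so each case contradicts (3). Thus $\Lambda$ contains all six pairs with $i+j\le2$, and $m\ge5$.

*Part B: the cost of two odd exponents.* Let

$$D=\max\{i+j:\ (i,j)\in\Lambda,\ i\text{ and }j\text{ odd}\},$$

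and let $(i,j)$ attain the maximum. Then $D\ge2$ is even. The rectangle below $(i,j)$ lies in $\Lambda$ and has

$$(i+1)(j+1)=2D+(i-1)(j-1)$$

elements. If $i,j>1$, this exceeds $2D$. Otherwise $(2,0)$ or $(0,2)$ is a further element of $\Lambda$. In both cases $m+1\ge2D+1$, so $D\le2\lfloor m/4\rfloor$.

It remains to prove that the degree is at most $D$.

*Part C: improving directions.* Let $\varphi(s,a)$ be the vector of monomials $s^ia^j$ for $(i,j)\in\Lambda\setminus\{(0,0)\}$. Put

$$K=\Big\{\int\varphi\,d\mu:\ \mu\in\mathcal P\Big\},\qquad \mathcal M(\mu)=F\Big(\int\varphi\,d\mu\Big).$$

The set $K$ is convex. Its closure contains every $\varphi(z)$, so by linear independence of monomials it has non-empty interior.

Fix an interior point $u^0$ at which the covariance $u_{11}-u_{10}u_{01}$ is positive. By A3 there is a finite set $S$, with distinct first coordinates, such that $u^0$ is interior to the convex hull of $\varphi(S)$. It is then the moment vector of a distribution in $\Delta(S)$.

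The moment map on the affine hull of $\Delta(S)$ is onto, so it has an affine right inverse through this distribution. Choose an open ball $W$ around $u^0$ on which this inverse takes values in $\Delta(S)$ and the covariance stays positive. By REG, $F$ is continuous on $W$. Define

$$\mathcal C=\{v:\ F(u+tv)\ge F(u)\text{ whenever }t>0\text{ and }u,u+tv\in W\}.$$

This is a closed cone. By A2, membership need only be checked at each $u\in W$ for sufficiently small $t$. Hence $\mathcal C$ is also closed under addition.

Let $H,L$ be the constants of Lemma 2 for $S$. We claim that

$$\varphi(z)-\varphi(z')\in\mathcal C\quad\text{whenever }z=(s,a)\text{ and }z'=(s',a)\text{ satisfy (1)}. \tag{4}$$

For $u\in W$ and small $t>0$, the vector $(u-t\varphi(z'))/(1-t)$ lies in $W$. It is therefore the moment vector of some $\mu\in\Delta(S)$. The distributions

$$(1-t)\mu+t\delta_{z'}\qquad\text{and}\qquad(1-t)\mu+t\delta_z$$

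have moment vectors $u$ and $u+t(\varphi(z)-\varphi(z'))$, and the first has positive correlation. If $t$ and the weights of $\mu$ are rational, Lemma 2 and Corollary 1 show that the second scores at least as high. Rational approximation and REG give the same conclusion in general. This proves (4).

*Part D: eliminating high moments.* Let $\mathbf e_{i,j}$ be the coordinate vectors, and let

$$Y_k=\operatorname{span}\{\mathbf e_{i,j}:\ (i,j)\in\Lambda,\ i\ge1,\ i+j\ge k\}.$$

We prove $Y_k\subset\mathcal C$ for all $k>D$ by downward induction. For large $k$ the space is zero. Assume $Y_{k+1}\subset\mathcal C$, and put $I=\{i:1\le i\le k,\ (i,k-i)\in\Lambda\}$.

Take $\theta'<\theta$ with $|\theta|<1/L$, and $\zeta=\pm1$. For large $R$, the points $z=\zeta R(\theta,1)$ and $z'=\zeta R(\theta',1)$ satisfy (1). The $(i,j)$ coordinate of $\varphi(z)-\varphi(z')$ is

$$(\zeta R)^{i+j}(\theta^i-\theta'^i),$$

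which is zero for $i=0$. By induction we may subtract the component in $Y_{k+1}$ and remain in $\mathcal C$. Dividing by $R^k$ and letting $R\to\infty$ gives

$$\zeta^k\sum_{i\in I}(\theta^i-\theta'^i)\,\mathbf e_{i,k-i}\in\mathcal C. \tag{5}$$

For $0<t<1/L$, put $v(t)=\sum_{i\in I}t^i\mathbf e_{i,k-i}$. The choice $(\theta',\theta,\zeta)=(0,t,1)$ in (5) gives $v(t)\in\mathcal C$. We also have $-v(t)\in\mathcal C$:

- If $k$ is odd, take $(\theta',\theta,\zeta)=(0,t,-1)$.
- If $k$ is even, every $i\in I$ is even, since otherwise $i$ and $k-i$ would both be odd with $k>D$. Take $(\theta',\theta,\zeta)=(-t,0,1)$.

So $\mathcal C$ contains the span of the vectors $v(t)$. Distinct powers of $t$ are linearly independent on an interval, so this span contains every $\mathbf e_{i,k-i}$ with $i\in I$. This completes the induction.

Thus, near every interior point with positive covariance, $F$ is constant in all directions of $Y_{D+1}$.

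*Part E: conclusion.* Let $\mu,\mu'\in\mathcal P$ have positive correlation, the same gold marginal and the same moments up to degree $D$. Their moment vectors differ by an element of $Y_{D+1}$.

Mix each with weight $\lambda>0$ of one fixed distribution whose moment vector is interior to $K$. By A3, the segment between the new moment vectors is interior to $K$. Since $D\ge2$, the covariance is constant on this segment, and it is positive for small $\lambda$. By Part D, $F$ is locally constant on the segment, hence constant. Letting $\lambda\to0$ gives $\mathcal M(\mu)=\mathcal M(\mu')$. □

**Proof of Corollary 2** By Theorem 4 the degree is at most two. After standardization, two outputs with the same correlation with $\alpha$ have the same moments up to degree two. If that correlation is positive, they therefore have the same score.

Now suppose that $\rho(\sigma,\alpha)>\rho(\sigma',\alpha)>0$, and put $\sigma_t=(1-t)\sigma'+t\alpha$. By continuity, $\rho(\sigma_t,\alpha)=\rho(\sigma,\alpha)$ for some $t\in(0,1]$. Given a fit $y=p\sigma'+q$, the assignment

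$$x=\frac{(1-t)y+pt\alpha}{1-t+pt}$$

is a fit of $\sigma_t$ that lies between $y$ and $\alpha$ on every document. So $\sigma_t\sqsubseteq\sigma'$, and Corollary 1 gives

$$\mathcal M(\sigma,\alpha)=\mathcal M(\sigma_t,\alpha)>\mathcal M(\sigma',\alpha).\qquad\square$$

**Proof of Theorem 5**

*Part A: admissibility.* INV holds because (2) uses only standardized values. REG holds because $\rho$ and $\kappa$ are continuous and $|\mathcal M_k|\le|\rho|$.

The choice of $\beta$ gives $Eg(\tilde\alpha)=0$. Since $v^{k-2}+1\ge v^2$, we also have

$$v^{k-2}+\beta v+1+\beta^2\ge v^2+\beta v+\beta^2\ge0.$$

Thus $g(v)$ is a non-negative multiple of $v$.

Let $\sigma\sqsubset\sigma'$, with positive correlations $\rho,\rho'$ and statistics $\kappa,\kappa'$. Theorem 2 gives $\rho>\rho'$. Standardizing all three assignments preserves closeness, so assume that they are standardized.

Choose $p>0$ so small that $y=p\sigma'$ satisfies $|y(d)|\le|\alpha(d)|$ whenever $\alpha(d)\ne0$. Let $x=\tilde p\sigma+q$ be a fit with no larger errors. Then $x\ge y$ where $\alpha>0$, and $x\le y$ where $\alpha<0$. Hence $(x-y)\alpha\ge0$ and $(x-y)g(\alpha)\ge0$ on every document. Averaging gives

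$$\tilde p\rho\ge p\rho'>0,\qquad \tilde p\kappa\ge p\kappa'.$$

Therefore $\kappa^-/\rho\le\kappa'^-/\rho'$. For positive correlations $\mathcal M_k=\rho/(1+\kappa^-/\rho)$, so $\sigma$ has the strictly higher score.

*Part B: degree and size.* The following $2k$ averages determine $\mathcal M_k$:

$$E\sigma^2,\qquad E\alpha^j\ \ (1\le j\le k-1),\qquad E\sigma\alpha^j\ \ (0\le j\le k-1).$$

So the summary size is at most $2k$ and the degree is at most $k$.

For a gold with $k$ distinct values, the centred assignments $\tilde\alpha$ and $g(\tilde\alpha)$ are linearly independent. Some output therefore has $\rho>0>\kappa$. Give a small positive weight to every point of $\{0,1\}\times\{0,\dots,k-1\}$, preserving these inequalities. Then add a sufficiently small nonzero multiple of

$$\sum_{j=0}^{k-1}(-1)^j\binom{k-1}{j}\big(\delta_{(1,j)}-\delta_{(0,j)}\big).$$

This finite difference preserves the gold marginal and all moments of degree below $k$, but changes $E\sigma\alpha^{k-1}$. It changes $\kappa^-$ while fixing $\rho$, and so changes the score. The degree is thus exactly $k$. Theorem 4 now shows that the summary size is at least $2k$.

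*Part C: disagreement.* Let $h\ge2$ be an integer. Take independent uniform signs $\zeta,\xi$, and an independent variable $A$ equal to $h^2$ with probability $h^{-5}$ and to 1 otherwise. These can be realized on $4h^5$ documents. Put

$$\alpha=\zeta A,\qquad \sigma'=\xi+\varepsilon\alpha,\qquad \sigma=\begin{cases}\zeta&\text{if }A=1,\\-\zeta&\text{otherwise.}\end{cases}$$

For $k=4$ we have $\beta=0$ and $g(v)=v^3+v$. Also $E\sigma=0$ and $E\sigma^2=1$. As $h\to\infty$,

$$E\alpha^2\to1,\qquad E\sigma\alpha=1-h^{-5}-h^{-3}\to1,\qquad E\sigma\alpha^3=1-h^{-5}-h\to-\infty.$$

Hence $\rho(\sigma,\alpha)\to1$ and $\mathcal M_4(\sigma,\alpha)\to0$. For $\sigma'$ the statistic $\kappa$ is positive, so

$$\mathcal M_4(\sigma',\alpha)=\rho(\sigma',\alpha)\to\frac{\varepsilon}{\sqrt{1+\varepsilon^2}}\in(0,\varepsilon).$$

Any sufficiently large $h$ gives the claim. □

**Proof of Proposition 1** Invariance is immediate, and the sums of $\log(\sigma/\alpha)$ and its square determine the score.

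Suppose that $\sigma$ is ratio-closer than $\sigma'$, and put $u=\sigma/\alpha$ and $u'=\sigma'/\alpha$. Label any two documents so that $r=u'(d')/u'(d)\ge1$, and let $s=u(d')/u(d)$. The fit of $\sigma'$ that is exact at $d$ forces $s\le r$. The fit that is exact at $d'$ forces $1/s\le2-1/r\le r$, where the last inequality is strict if $r>1$. Thus $|\log s|\le\log r$, with equality only if $s=r$.

A variance is half the average squared pairwise difference. So $\operatorname{Var}\log u<\operatorname{Var}\log u'$ unless the outputs are proportional, in which case closeness is not strict.

Finally, take $\alpha=(1,10,10)$, $\sigma=(3,10,10)$ and $\sigma'=(1,20,10)$. The cosine prefers $\sigma$, with values of about $0.990$ and $0.949$. The variances are $\tfrac29(\log3)^2$ and $\tfrac29(\log2)^2$, so the log-ratio metric prefers $\sigma'$. □
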